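# THE DENSITY OF STATES OF A SINGLE WELL DETERMINES AN ULTRA-MORSE POLYNOMIAL ENERGY LANDSCAPE

Claude

*Autonomous unpublished manuscript*

The equi-energy sampler of Kou, Zhou and Wong estimates the density of states, and its authors asked what such output reveals about the underlying landscape. We answer this question for an explicit class of energies. Let $h$ be a real polynomial of degree $d\ge3$ in $n$ variables that is ultra-Morse, meaning that its leading form is nonsingular and that it has $(d-1)^n$ distinct complex critical values. We prove that the density of states of any single well of $h$, known up to a constant factor on an arbitrarily short energy interval, determines $h$ up to an affine change of coordinates among all polynomials of degree at most $d$ in $n$ variables. The bottom energy of the well and $(d-1)^{3n}$ terms of its Laplace expansion already suffice. The microcanonical mean position removes the affine ambiguity. Over a compact parameter set, the energies of $N$ independent draws confined to one well yield an estimate of the whole landscape, including modes never visited, at rate $N^{-1/2}$ up to affine maps. Without the ultra-Morse condition, even the number of modes can be undetermined.

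**1. Introduction.** Much of what is known about a complicated system, whether a molecule or a posterior distribution, comes from watching a single number, its energy. A calorimeter reports nothing else, and the energy trace is often the only summary of a large simulation that anyone inspects. How much of the system can be reconstructed from the distribution of its energy?

Let $h$ be an energy function on $\mathbb R^n$. Its density of states $\Omega(u)$ is the derivative of the volume of $\{h\le u\}$. It carries the same information as the partition function
$$Z(T)=\int e^{-h(x)/T}\,dx=\int\Omega(u)e^{-u/T}\,du .$$
Kou, Zhou and Wong [16] built their equi-energy sampler on this duality and used it to estimate $\Omega$ and the microcanonical averages. In a two-component normal mixture they noticed that the second mode leaves a change point in these functions. They ended their article by proposing that properties of a likelihood surface or posterior density be inferred from such output.

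The known answers are partial. A nondegenerate critical point does produce a singularity of $\Omega$, but the singularity weakens as $n$ grows and reflects the index only modulo four [15]. The late terms of the Laplace expansion at one critical point encode the energies of other critical points [3]. Neither fact says where these points are or how the wells are arranged. Zhou and Wong [20] reconstructed the tree of sublevel sets, but they used the sampled positions, and the sampler must visit the modes. For smooth energies little more can be expected: $\Omega$ is unchanged by volume-preserving rearrangements (see [9] for a recent discussion), and near a nondegenerate minimum such a rearrangement makes $h$ radial [5].

Related inverse problems have been studied in other settings. Gieseker, Knörrer and Trubowitz [7] recovered the Bloch variety of a generic discrete periodic Schrödinger operator in two dimensions from its density of states. Semiclassical inverse results, such as those of [12], use quantum corrections in addition to $\Omega$. Polynomials of a Gaussian vector have been identified from many outputs observed jointly [4] and from correlated Gaussian moments [1]. On the negative side, inequivalent cubics can have the same Gaussian law [11], and inequivalent lattice walks can have the same density of states [2]. We know of no earlier result that recovers a general class of multimodal energies on $\mathbb R^n$ from $\Omega$ alone.

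In this article we show that, for a polynomial energy satisfying an explicit condition, the density of states determines the landscape up to an affine change of coordinates, among all polynomials of the same or lower degree. No change point has to be observed. A short interval of energies inside one well is enough, and this is what a trapped sampler provides. The condition holds for almost every polynomial, and also for structured models such as the $\phi^4$ lattice model with arbitrary couplings and almost every external field.

The proof compares the two ends of the temperature scale. The density of states determines a linear differential equation in $T$. At $T=\infty$, observables of degree $k$ scale like $T^{(n+k)/d}$, and this singles out the linear observables. At $T=0$, observables are evaluated at the critical points. The two ends together give the positions of all critical points, and these, with their energies, determine $h$.

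The objects we use come from singularity theory. They are the Brieskorn lattice of a polynomial with its filtration at infinity [17], and K. Saito's higher residue pairing [18]. The idea of recovering an equation from periods through its Jacobian ring belongs to the Torelli theorems of Donagi [6] and Hertling [13]. We construct what we need directly, and no Hodge theory is required.

Section 2 states the results and gives examples. Section 3 develops the algebra of Boltzmann integrals, and Section 4 shows that their differential equation determines the landscape. Section 5 obtains this equation from the density of states. Section 6 treats statistical estimation, and Section 7 closes with a discussion.

**2. Energy rings, wells and the main results.**

2.1. *The setting.* Fix $n\ge1$ and $d\ge3$, and put $\mu=(d-1)^n$. Let $\mathcal P$ be the space of complex polynomials of degree at most $d$ in $n$ variables, and write $h_j$ for the homogeneous part of $h$ of degree $j$. Following the terminology used in [8] for $n=2$, we call $h\in\mathcal P$ *ultra-Morse* if

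- (U1) $\nabla h_d$ has no zero in $\mathbb C^n\setminus\{0\}$;
- (U2) $h$ has $\mu$ distinct critical values on $\mathbb C^n$.

Let $h$ be any real polynomial and $I$ an open interval. An *energy ring* over $I$ is a nonempty union $R$ of connected components of $h^{-1}(I)\subset\mathbb R^n$ such that $R$ contains no critical point and $h:R\to I$ is proper. For a polynomial $f$, put
$$\omega_f(u)=\int_{R\cap\{h=u\}}\frac{f\,d\sigma}{|\nabla h|},\qquad \Omega_R=\omega_1,\qquad \nu_f=\frac{\omega_f}{\Omega_R}.$$
Here $\sigma$ is surface measure, $\Omega_R$ is the density of states of the ring, and $\nu_f$ is the microcanonical average of $f$.

Let $\xi$ be a nondegenerate local minimum with energy $c=h(\xi)$. The component $W$ of $\{h<\bar u\}$ containing $\xi$ is a *well*, with bottom $\xi$ and top $\bar u$, if it is bounded and contains no other critical point. Then $W\cap h^{-1}(I)$ is an energy ring for every $I\subset(c,\bar u)$. As $T\downarrow0$, Laplace's method gives
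$$\int_We^{-h/T}dx\sim C\,T^{n/2}e^{-c/T}\,(1+\lambda_1T+\lambda_2T^2+\cdots).\tag{1}$$
We call the $\lambda_k$ the *Laplace coefficients* at $\xi$. They depend only on the density of states of the well, up to a constant factor.

2.2. *The results.*

THEOREM 1. *Let $h\in\mathcal P$ be real and ultra-Morse, and let $R$ be an energy ring of $h$ over $I$ such that $\Omega_R$ is not a polynomial. The last condition always holds if $R=W\cap h^{-1}(I)$ for a well $W$. It also holds if $h_d$ is positive definite and $R=h^{-1}(I)$ with $I$ above the energies of all real critical points.*

*Let $g$ be a real polynomial with an energy ring $R'$ over $I$ such that $\Omega_{R'}=\kappa\,\Omega_R$ for a constant $\kappa>0$. Suppose that either*

(a) *$g$ is any polynomial of degree at most $d$ in $n$ variables, or*

(b) *$g$ is ultra-Morse, in any number of variables and of any degree at least $3$.*

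*Then $g=h\circ A$ for a unique invertible real affine map $A$. If in addition the coordinates $x_1,\dots,x_n$ have the same microcanonical averages on the two rings, then $g=h$.*

Thus one well determines the number of modes, their depths, the barriers between them, their Boltzmann weights whenever these are defined, and their positions up to a common affine map. Finitely many numbers already suffice.

THEOREM 2. *Let $h,g\in\mathcal P$ be real, with $h$ ultra-Morse. Let $\xi$ and $\eta$ be nondegenerate local minima of $h$ and $g$, respectively. Suppose that $h(\xi)=g(\eta)$ and that the Laplace coefficients $\lambda_k$ at the two points agree for $1\le k<\mu^3$. Then $g=h\circ A$ for an invertible real affine map $A$ with $A\eta=\xi$.*

Recall that the specific heat is $\beta^2\partial_\beta^2\log Z$, where $\beta=1/T$.

COROLLARY 3. *Let $h,g\in\mathcal P$ be real and tend to $+\infty$ at infinity, with $h$ ultra-Morse. If their specific heats agree on an interval of temperatures, then $g=h\circ A+\mathrm{const}$ for an invertible real affine map $A$.*

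2.3. *Illustrations.* Lemma 5 below shows that if $h$ satisfies (U1), then $h+b\cdot x$ is ultra-Morse for almost every $b\in\mathbb R^n$. The results therefore apply to the lattice model
$$h(x)=\sum_ix_i^4+\sum_{i,j}J_{ij}x_ix_j+b\cdot x$$
for every coupling matrix $J$ and almost every field $b$. They also apply to the posterior in the quadratic regression $y_j=(z_j\cdot x)^2+\text{noise}$, with Gaussian noise of known variance and a Gaussian prior. Here (U1) holds for almost every design with at least $n$ observations, and (U2) then holds for almost every prior mean.

Some condition on $h$ is necessary. In polar coordinates on $\mathbb R^2$, consider
$$r^4-3r^3\cos k\theta+r^2,\qquad k=1,3 .$$
Both are quartic polynomials. They have the same density of states, because $\cos\theta$ and $\cos3\theta$ have the same distribution under a uniform angle. Their local minima are the origin and the points with $r=2$ and $\cos k\theta=1$. One landscape has two modes and the other has four.

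Some condition on $g$ is necessary as well. Composing $h$ with the shear $(x_1+x_2^2,x_2,\dots,x_n)$ preserves $\Omega$ and in general raises the degree.

**3. The algebra of Boltzmann integrals.**

3.1. *Integration by parts.* For $h\in\mathcal P$ define operators on $\mathbb C[T,x]$ by
$$D_if=(\partial_ih)f-T\partial_if,\qquad Hf=T^2\partial_Tf+hf .$$
They arise from the identities
$$(D_if)e^{-h/T}=-T\partial_i(fe^{-h/T}),\qquad (Hf)e^{-h/T}=T^2\partial_T(fe^{-h/T}).$$
The $D_i$ commute with each other and with $T$, and
$$HD_i=D_i(H+T),\qquad Hh^k=h^{k+1}.\tag{2}$$
Hence $H$ acts on the space of observables modulo integration by parts, and on its extension to rational coefficients:
$$B=\mathbb C[T,x]\Big/\sum_iD_i\,\mathbb C[T,x],\qquad M=B\otimes_{\mathbb C[T]}\mathbb C(T).$$
We write $B_h$ and $M_h$ when the energy needs to be specified. The quotient $B/TB$ is the Jacobian ring $J=\mathbb C[x]/(\partial_1h,\dots,\partial_nh)$, on which $H$ acts as multiplication by $h$.

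Assume (U1). Then $\partial_1h_d,\dots,\partial_nh_d$ is a regular sequence of forms, and we use the following standard consequences. The ring $\mathbb C[x]/(\partial_1h_d,\dots,\partial_nh_d)$ has a basis of $\mu$ monomials $e_1,\dots,e_\mu$. This basis includes all monomials of degree at most $d-2$, in particular $1,x_1,\dots,x_n$. The number of $e_j$ of each degree depends only on $n$ and $d$. The products $(\nabla h_d)^\alpha e_j$, over all multi-indices $\alpha$, form a homogeneous basis of $\mathbb C[x]$.

Give the monomial $T^kx^\gamma$ the *weight* $kd+|\gamma|$.

LEMMA 4. *Under (U1), the polynomials $T^kD^\alpha e_j$ with $kd+|\alpha|(d-1)+\deg e_j\le m$ form a basis of the polynomials of weight at most $m$. The module $B$ is free over $\mathbb C[T]$ with basis $e_1,\dots,e_\mu$.*

PROOF. Each $D_i$ raises weight by at most $d-1$. Moreover, $D^\alpha e_j$ equals $(\nabla h_d)^\alpha e_j$ plus terms of lower degree in $x$. The first claim follows by induction on the degree in $x$. Since the $D_i$ commute, $\sum_iD_i\mathbb C[T,x]$ is the span of the basis elements with $\alpha\ne0$. This gives the second claim. □

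The lemma and its proof remain valid with $\mathbb C$ replaced by a field of rational functions $\mathbb C(t)$.

In particular $\dim J=\mu$, and the eigenvalues of multiplication by $h$ on $J$ are the critical values. Suppose that $h$ is ultra-Morse. Then it has exactly $\mu$ critical points $\xi_1,\dots,\xi_\mu$, all nondegenerate, and evaluation at these points identifies $J$ with $\mathbb C^\mu$. The powers $1,h,\dots,h^{\mu-1}$ form a basis of $J$. Consequently they form a basis of $M$, and the matrix expressing them in the $e_j$ is invertible at $T=0$.

LEMMA 5. *The ultra-Morse polynomials form a nonempty Zariski open subset of $\mathcal P$. If $h$ satisfies (U1), then $h+b\cdot x$ is ultra-Morse for all $b$ outside a proper algebraic subset of $\mathbb C^n$.*

PROOF. Condition (U1) is the nonvanishing of a resultant, and $\sum_ix_i^d$ satisfies it. Where (U1) holds, the characteristic polynomial of $h$ on $J$ has coefficients that are regular functions of $h$. Condition (U2) is the nonvanishing of its discriminant.

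If $-b$ is a regular value of $\nabla h$, then $h+b\cdot x$ has $\mu$ distinct critical points $\xi_l(b)$, locally holomorphic in $b$. The $l$th critical value has gradient $\xi_l(b)$ with respect to $b$. So no two critical values agree identically, and the discriminant is not identically zero in $b$. □

3.2. *High temperature.* Assume (U1). For $f=\sum_jr_j(T)e_j\in M$ define the *growth exponent*
$$\delta(f)=\max_j\Big(\deg r_j+\frac{n+\deg e_j}{d}\Big),$$
where $\deg r$ is the order of growth of the rational function $r$ at infinity, and $\delta(0)=-\infty$. By Lemma 4, a polynomial of weight at most $m$ has $\delta\le(n+m)/d$. The two smallest values of $\delta$ on $B\setminus\{0\}$ are $n/d$ and $(n+1)/d$, and
$$\{f\in B:\delta(f)\le n/d\}=\mathbb C,\qquad \{f\in B:\delta(f)\le (n+1)/d\}=\operatorname{span}(1,x_1,\dots,x_n).\tag{3}$$

A *morphism* $M_h\to M_g$ is a $\mathbb C(T)$-linear map commuting with $H$. By its poles we mean the poles of its matrix in the monomial bases.

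LEMMA 6. *Let $h$ and $g$ satisfy (U1), possibly with different values of $n$ and $d$. A morphism $\Phi:M_h\to M_g$ has no pole at any $T\in\mathbb C\setminus\{0\}$, and $\delta(\Phi f)\le\delta(f)$ for all $f$.*

PROOF. The matrix $X$ of $\Phi$ satisfies $T^2X'=XY_h-Y_gX$, where $Y_h$ and $Y_g$ are the polynomial matrices of $H$. If $X$ had a pole at some $T\neq0$, the left side would have a pole of higher order there than the right side. This proves the first claim.

For the second, we first show that
$$\delta\big(T^{-1}Hf-\delta(f)f\big)<\delta(f)\qquad\text{for all }f\ne0 .\tag{4}$$
Let $e$ be a basis monomial of degree $k$. Since $\sum_iD_i(x_ie)=(x\cdot\nabla h)e-(n+k)Te$, we have in $B$
$$d\,he-(n+k)Te=(d\,h-x\cdot\nabla h)e .$$
By Euler's identity the right side has degree less than $d+k$. Thus $T^{-1}He$ equals $\frac{n+k}{d}e$ plus an element of smaller growth exponent than $e$. Also, for a nonzero rational function $r$, the difference $Tr'-(\deg r)r$ has smaller degree than $r$. These two facts give (4) for $f=re$, and summing gives it in general.

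Now assume $\Phi\ne0$ and let $s=\max_j\{\delta(\Phi e_j)-\delta(e_j)\}$. Then $\delta(\Phi f)\le\delta(f)+s$ for all $f$. Choose a basis element $e$ attaining the maximum, and put $a=\delta(e)$. By (4) for $h$, the element $\Phi\big((T^{-1}H-a)e\big)$ has growth exponent less than $a+s$. But this element equals
$$(T^{-1}H-a-s)\Phi e+s\,\Phi e .$$
By (4) for $g$, its growth exponent is exactly $a+s$ unless $s=0$. Hence $s=0$. □

3.3. *Low temperature.* The next proposition explains why one well sees all the others. It is an algebraic counterpart of the classical fact that monodromy connects all vanishing cycles, which Ilyashenko [14] applied to integrals over plane ovals.

PROPOSITION 7. *Let $h$ be ultra-Morse.*

(i) *The only $H$-stable $\mathbb C(T)$-subspaces of $M$ are $0$ and $M$.*

(ii) *Let $Q$ be a $\mathbb C[T]$-module on which $T$ acts injectively. A $\mathbb C[T]$-linear map $B\to Q$ whose kernel is $H$-stable is either zero or injective.*

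PROOF. We begin by constructing Saito's pairing. Let $\mathcal R$ be the ring obtained from $\mathbb C[x]$ by inverting $\partial_1h,\dots,\partial_nh$. For $\varphi\in\mathcal R$ put
$$\operatorname{Res}\varphi=(2\pi\sqrt{-1})^{-n}\int_\Gamma\varphi\,dx_1\cdots dx_n,$$
where $\Gamma=\{|\partial_1h|=\dots=|\partial_nh|=\epsilon\}$ is a union of $\mu$ small tori with the usual orientation. We use four standard properties of this residue [10, Chapter 5].

- It vanishes on derivatives $\partial_i\varphi$.
- It vanishes if, for some $i$, $\varphi$ can be written with a denominator involving only the $\partial_jh$ with $j\ne i$.
- $\operatorname{Res}\big(f/\prod_i\partial_ih\big)=\sum_lf(\xi_l)/\det\nabla^2h(\xi_l)$ for every polynomial $f$.
- Under (U1), it vanishes if the degree of $\varphi$, numerator minus denominator, is less than $-n$. This is the Euler–Jacobi theorem.

Each $D_i$ is invertible on $\mathcal R[[T]]$, with
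$$D_i^{-1}=\sum_{k\ge0}T^k\big((\partial_ih)^{-1}\partial_i\big)^k(\partial_ih)^{-1}.$$
For $f,q\in\mathbb C[T,x]$ define, coefficient by coefficient in $T$,
$$\langle f,q\rangle=\operatorname{Res}\big[q(-T,x)\,D_1^{-1}\cdots D_n^{-1}f\big].$$
Each further power of $T$ in $D_i^{-1}$ lowers the degree in $x$ by at least $d$. By the fourth property, $\langle f,q\rangle$ is therefore a polynomial in $T$. The second property gives $\langle D_if,q\rangle=0$. Integrating by parts and using it again gives $\langle f,D_iq\rangle=0$.

The pairing thus descends to $B$. It extends to $M$ by the rule $\langle rf,sq\rangle=r(T)s(-T)\langle f,q\rangle$. At $T=0$ it is a nondegenerate diagonal pairing on $J=\mathbb C^\mu$, by the third property, so it is nondegenerate on $M$. Finally, (2) gives $HD_i^{-1}=D_i^{-1}(H-T)$, and hence
$$T^2\partial_T\langle f,q\rangle=\langle Hf,q\rangle-\langle f,Hq\rangle-nT\langle f,q\rangle .\tag{5}$$

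Let $L\subset M$ be an $H$-stable subspace. By (5), $L^\perp=\{f:\langle f,L\rangle=0\}$ is also $H$-stable, and it has dimension $\mu-\dim L$. The module $L\cap B$ is a direct summand of $B$, so its image in $J$ has dimension $\dim L$. This image is stable under multiplication by $h$. By (U2), it is a coordinate subspace of $\mathbb C^\mu$. The image of $L^\perp\cap B$ is orthogonal to it and has the complementary dimension, so it is the complementary coordinate subspace.

It follows that bases of $L\cap B$ and $L^\perp\cap B$ together reduce to a basis of $J$. Hence $M=L\oplus L^\perp$, and the projection $\Pi$ onto $L$ is a morphism with no pole at $T=0$. By Lemma 6, $\Pi1$ lies in $B$ and has $\delta\le n/d$. By (3), it is a constant. Since $\Pi h^k=H^k\Pi1$, the map $\Pi$ is a scalar. This proves (i).

For (ii), suppose that the kernel $K$ is nonzero. By (i), $B/K$ is a torsion module. Let $p(T)\neq0$ generate its annihilator. The identity $H(pf)=pHf+T^2p'f$ shows that $p$ divides $T^2p'$, so $p$ has no nonzero root. Thus $K\supset T^mB$ for some $m$. As $T$ acts injectively on $Q$, we get $K=B$. □

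**4. Recovering the landscape from its differential equation.** A polynomial $P(T,u)$ is a *relation* for $h$ if $P(T,h)=0$ in $B_h$. By (2), a relation is a linear differential equation in $T$ for the Boltzmann integrals of the constant function. If $h$ is ultra-Morse, every nonzero relation has degree at least $\mu$ in $u$.

PROPOSITION 8. *Let $h\in\mathcal P$ be ultra-Morse and let $g\in\mathcal P$ satisfy (U1). Suppose that they have a common nonzero relation of degree at most $\mu$ in $u$. Then $g=h\circ A$ for a unique invertible affine map $A$. If $h$ and $g$ are real, so is $A$.*

PROOF. The relation has degree exactly $\mu$ in $u$. Define a $\mathbb C(T)$-linear map $\Phi:M_h\to M_g$ by $\Phi h^k=g^k$ for $0\le k<\mu$. The common relation gives $\Phi h^\mu=g^\mu$. By (2), $\Phi$ is a morphism and $\Phi h^k=g^k$ for all $k$.

The map $\Phi$ is nonzero, so it is injective by Proposition 7. It has no pole at $T=0$, because $1,h,\dots,h^{\mu-1}$ is a basis of $J_h$. By Lemma 6, it maps $\{f\in B_h:\delta(f)\le r\}$ into $\{f\in B_g:\delta(f)\le r\}$ for every $r$. These two spaces have the same finite dimension, so $\Phi$ maps one onto the other.

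This has two consequences. First, by (3), $\Phi x_i=A_i$ for the components $A_1,\dots,A_n$ of an invertible affine map $A$. Second, $\Phi$ induces an isomorphism $J_h\to J_g$ that sends $q(h)$ to $q(g)$ for every polynomial $q$ of one variable. In particular, $g$ has the same $\mu$ critical values $c_1,\dots,c_\mu$ as $h$, and so it is ultra-Morse.

Let $\xi_l$ and $\eta_l$ be the critical points of $h$ and $g$ with value $c_l$. Write $x_i=q_i(h)$ in $J_h$. Then $A_i=q_i(g)$ in $J_g$, and evaluation gives
$$A\eta_l=\big(q_1(c_l),\dots,q_n(c_l)\big)=\xi_l,\qquad l=1,\dots,\mu .\tag{6}$$

Therefore $f=h\circ A-g$ vanishes, together with its gradient, at every $\eta_l$. Since $\deg f\le d<2(d-1)$, Lemma 4 at $T=0$ gives
$$f=r+v\cdot\nabla g,\tag{7}$$
where $r$ is a linear combination of the basis monomials and $v$ is an affine vector field. Evaluating (7) at the $\eta_l$ shows that $r=0$ in $J_g$, so $r=0$. Differentiating (7) at $\eta_l$ then gives $\nabla^2g(\eta_l)v(\eta_l)=0$, so $v(\eta_l)=0$. The points $\eta_l$ affinely span $\mathbb C^n$, because $1,x_1,\dots,x_n$ are independent in $J_g$. Hence $v=0$ and $g=h\circ A$.

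Any invertible affine map with $g=h\circ A$ satisfies (6), so $A$ is unique. For real $h$ and $g$, uniqueness gives $A=\bar A$. □

**5. From the density of states to the differential equation.**

5.1. *The two kinds of data.* Let $h\in\mathcal P$ be real, and let $R$ be an energy ring over $I$. For a test function $\phi$ on $I$, the coarea formula gives $\int_Rf\phi(h)\,dx=\int_I\omega_f\phi\,du$. The definition of $\omega_f$ and integration by parts then yield
$$\omega_{hf}=u\,\omega_f,\qquad \omega_{\partial_if}=\frac{d}{du}\,\omega_{f\partial_ih}.\tag{8}$$
Let $Q$ be the space of smooth complex functions on $I$ modulo polynomials. Differentiation is bijective on $Q$, and we let $T$ act as its inverse. By (8), $f\mapsto\omega_f$ extends to a $\mathbb C[T]$-linear map
$$\omega:B\to Q,\qquad \omega(Hf)=u\,\omega(f).$$
The last identity follows from $uT^j=T^ju+jT^{j+1}$ on $Q$.

At a nondegenerate local minimum with energy $c$, insert $f$ into the integral in (1) and call the resulting power series $\lambda(f)$. Boundary terms are exponentially smaller than the main term, so this defines a $\mathbb C[T]$-linear map
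$$\lambda:B\to\mathbb C[[T]],\qquad \lambda(Hf)=\big(T^2\partial_T+c+\tfrac n2T\big)\lambda(f),\tag{9}$$
with $\lambda(1)=1+\lambda_1T+\cdots$.

Both kinds of data extend holomorphically to complex polynomials $\tilde h$ near $h$. For $\lambda(f)$, each coefficient is a polynomial in the inverse Hessian and in the Taylor coefficients of $\tilde h$ and $f$ at the nearby critical point.

For $\omega_f$, fix $u_0\in I$ and let $S=R\cap\{h=u_0\}$. Write points near $S$ as $x+z\nabla h(x)$ with $x\in S$. The volume element is $j(x,z)\,dz\,d\sigma$, with $j$ polynomial in $z$. For $(\tilde h,u)$ near $(h,u_0)$, the equation $\tilde h(x+z\nabla h(x))=u$ has a unique small solution $z$, holomorphic in $(\tilde h,u)$. The extension is
$$\omega_f=\int_Sf\big(x+z\nabla h(x)\big)\,j(x,z)\,\partial_uz\,d\sigma(x).$$
In particular, $\omega_f$ is real analytic on $I$. The identities (8), (9) and $\lambda(D_if)=0$ hold for real $\tilde h$, and therefore also for complex $\tilde h$.

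Put $\rho=\mu(\mu+1)/2$. Let $\mathcal V$ be the space of polynomials $P=\sum p_{jk}T^ju^k$ with $k\le\mu$ and $j+k\le\rho$. For $P\in\mathcal V$ define
$$P[\Omega_R]=\sum p_{jk}\frac{d^{\rho-j}}{du^{\rho-j}}\big(u^k\Omega_R\big),\qquad P[\lambda]=\sum p_{jk}T^j\big(T^2\partial_T+c+\tfrac n2T\big)^k\lambda(1).$$
These expressions depend only on the data. We have $P[\lambda]=\lambda(P(T,h))$, and the class of $P[\Omega_R]$ in $Q$ is $T^{-\rho}\omega(P(T,h))$.

LEMMA 9. *Let $h$ be real and ultra-Morse, and let $P\in\mathcal V$.*

(i) *If $\Omega_R$ is not a polynomial, then $\omega$ is injective. Hence $P[\Omega_R]=0$ implies that $P$ is a relation for $h$.*

(ii) *If $P[\lambda]$ is divisible by $T^{\mu^3}$, then $P$ is a relation for $h$.*

(iii) *For the two kinds of ring named in Theorem 1, $\Omega_R$ is not a polynomial.*

PROOF. Part (i) follows from Proposition 7(ii). The same proposition shows that $\lambda$ is injective.

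For (ii) we use a determinant argument in the style of Shidlovskii's lemma [19]. Suppose that $f=P(T,h)$ is nonzero in $B$. By Proposition 7(i), the elements $f,Hf,\dots,H^{\mu-1}f$ form a basis of $M$. Write $H^kf=\sum_jY_{kj}(T)e_j$. Since $H^kf$ has weight at most $d(\rho+k)$, we have $\deg Y_{kj}\le\rho+k$. Thus $\det Y$ is a nonzero polynomial of degree at most
$$\mu\rho+\mu(\mu-1)/2=\mu(\mu^2+2\mu-1)/2<\mu^3,$$
where we used $\mu\ge2$. By (9), every $\lambda(H^kf)$ is divisible by $T^{\mu^3}$. By Cramer's rule, so is $(\det Y)\lambda(1)$. This is impossible, because $\lambda(1)$ has constant term $1$.

For (iii), suppose first that the density of states of a well is a polynomial on some interval. By analyticity it is a polynomial on $(c,\bar u)$. Then the expansion (1) terminates, so $\lambda(1)$ is a polynomial $p(T)$. By (9), $\lambda$ annihilates
$$ph-T^2p'-(c+\tfrac n2T)p .$$
Since $\lambda$ is injective, this gives a nonzero relation of degree $1<\mu$ in $u$, a contradiction.

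For the second kind of ring, analyticity allows us to take $I$ unbounded above. If $\Omega_R$ were a polynomial, Proposition 7(ii) would make every $\omega_f$ a polynomial. Then $\int_{h\le u}dx$ and $\int_{h\le u}|x|^2dx$ would both be polynomials for large $u$. They grow like $u^{n/d}$ and $u^{(n+2)/d}$, and $2/d$ is not an integer. □

5.2. *Degenerate competitors.* The polynomial $g$ in Theorems 1(a) and 2 need not satisfy (U1). We show that if it does not, its data satisfy an equation whose order is too low. The reason is that a critical value escapes to infinity as $g$ is approached by ultra-Morse polynomials.

LEMMA 10. *For every real $g\in\mathcal P$ there is a nonzero $P\in\mathcal V$ such that $P[\Omega_{R'}]=0$ for every energy ring $R'$ of $g$, and $P[\lambda]=0$ at every nondegenerate local minimum of $g$. If $g$ satisfies (U1), then $P$ can be taken to be a relation for $g$. Otherwise, $P$ can be taken to have degree less than $\mu$ in $u$.*

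PROOF. Suppose first that (U1) holds. We have $\dim\mathcal V=\mu(\rho+1)+1$. For $P\in\mathcal V$, the class of $P(T,g)$ lies in the span of the $T^ke_j$ with $k\le\rho$, which has dimension $\mu(\rho+1)$. So $\mathcal V$ contains a nonzero relation $P$, and $P[\lambda]=0$.

By Lemma 4, $P(T,g)$ is a sum of terms $T^jD_if$ with $f\in\mathbb C[x]$ and $j\le\rho-1$. By (8), the linear map $T^jf\mapsto(d/du)^{\rho-j}\omega_f$ annihilates each such term. Hence $P[\Omega_{R'}]=0$. This argument applies equally to the holomorphic extensions of the data in Section 5.1.

Now suppose that $\nabla g_d(v)=0$ for some $v\in\mathbb C^n\setminus\{0\}$. We construct a family $g_t\in\mathcal P$, polynomial in $t$, with three properties:

- $g_0=g$;
- $g_t$ is ultra-Morse for all small $t\ne0$;
- $v/t$ is a critical point of $g_t$, and its energy $c(t)$ has a pole at $t=0$.

Choose a linear form $\ell$ with $\ell(v)=1$, and put $G=g+\tau t\,\ell^{d-1}$ with $\tau\in\{0,1\}$. The vector $t^{d-1}\nabla G(v/t)$ is polynomial in $t$ and vanishes at $t=0$. The map $q\mapsto\nabla q(v)$ from forms of degree $d$ to $\mathbb C^n$ is onto. So there is a form $q_t$ of degree $d$, polynomial in $t$ and with $q_0=0$, such that $G+q_t$ is critical at $v/t$. By Euler's identity its critical value is
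$$c(t)=\sum_{j<d}\Big(1-\frac jd\Big)g_j(v)t^{-j}+\frac{\tau}{d}\,t^{2-d},$$
where $g_j$ is the homogeneous part of $g$ of degree $j$. Since $d\ge3$, this has a pole for at least one choice of $\tau$.

Next take an ultra-Morse polynomial $f$ with $f(0)=0$ and $\nabla f(0)=0$. The polynomial $G+q_t+sf(x-v/t)$ still has the critical point $v/t$ with energy $c(t)$. For fixed $t\ne0$ it is ultra-Morse when $s$ is large. By Lemma 5, it is ultra-Morse outside the zero set of a nonzero polynomial in $(s,t)$. Setting $s=t^m$ with $m>d$ sufficiently large gives the family.

Regard $g_t$ as a polynomial over the field $\mathbb C(t)$. The dimension count above gives a nonzero relation $P_t\in\mathcal V\otimes\mathbb C(t)$. Scale it so that its coefficients are regular at $t=0$ and $P_0\ne0$. For small $t\ne0$, it specializes to a relation for $g_t$ and so annihilates the extended data of $g_t$. Letting $t\to0$, we see that $P_0$ annihilates the data of $g$.

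It remains to show that $P_0$ has degree less than $\mu$ in $u$. Suppose not. Let $\mathcal O\subset\mathbb C(t,T)$ be the ring of rational functions with no pole along $t=0$. It is stable under $T^2\partial_T$, and the coefficient of $u^\mu$ in $P_t$ is a unit of $\mathcal O$. Applying $H$ repeatedly, we obtain in $M_{g_t}$
$$g_t^{\,k}=\sum_{i<\mu}r_{ki}\,g_t^{\,i},\qquad r_{ki}\in\mathcal O,\quad k\ge0 .$$

Let $w\in\mathbb C(t)[T]$ be the determinant of $1,g_t,\dots,g_t^{\mu-1}$ in the monomial basis, multiplied by a power of $t$ so that $w\in\mathcal O$. Since $g_t$ is ultra-Morse for small $t\neq0$, the function $w(t,0)$ is not identically zero. By Cramer's rule, each $wr_{ki}$ is a polynomial in $T$. It also lies in $\mathcal O$, so its coefficients are regular at $t=0$.

Evaluation at $T=0$, $x=v/t$ is well defined on $B_{g_t}$. It gives
$$w(t,0)\,c(t)^k=\sum_{i<\mu}(wr_{ki})(t,0)\,c(t)^i\qquad\text{for every }k .$$
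The order of the pole at $t=0$ on the right is bounded independently of $k$. On the left it tends to infinity with $k$. This contradiction completes the proof. □

5.3. *Proofs of the main results.*

PROOF OF THEOREM 1. The statement about the two kinds of ring is Lemma 9(iii).

In case (a), take $P$ from Lemma 10. Then $P[\Omega_R]=0$, so $P$ is a relation for $h$ by Lemma 9(i). Its degree in $u$ is therefore $\mu$. Hence $g$ satisfies (U1) and $P$ is a relation for $g$. Proposition 8 gives $g=h\circ A$.

In case (b), the maps $\omega$ of both rings are injective, so $h$ and $g$ have the same relations. In particular they have the same $\mu$. As in the proof of Proposition 8, $h^k\mapsto g^k$ defines a morphism $M_h\to M_g$ with no pole at $T=0$, and $g^k\mapsto h^k$ defines its inverse, again with no pole at $T=0$. By Lemma 6, these maps identify $B_h$ with $B_g$ and preserve $\delta$. So the numbers $n/d$ and $(n+1)/d$ are the same for $g$ as for $h$. Thus $g$ has $n$ variables and degree $d$, and case (a) applies.

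For the last assertion, note that $R''=A(R')$ is an energy ring of $h$. Its density of states is $\kappa'\Omega_R$, where $\kappa'=\kappa|\det A|$. The map $\omega^{R''}-\kappa'\omega^R:B_h\to Q$ annihilates $1$, so it is zero by Proposition 7(ii). On the other hand, equality of the microcanonical averages gives $\omega^{R''}_{x_i}=\kappa'\omega^R_{A_i}$. Therefore $\omega^R(x_i-A_i)=0$. Injectivity gives $A_i=x_i$ for every $i$. □

PROOF OF THEOREM 2. Take $P$ from Lemma 10. It annihilates the Laplace series of $g$ at $\eta$. The two bottom energies are equal and the two series agree modulo $T^{\mu^3}$. So for the series of $h$ at $\xi$, $P[\lambda]$ is divisible by $T^{\mu^3}$. By Lemma 9(ii), $P$ is a relation for $h$, and we conclude as in case (a) above. Finally, (6) gives $A\eta=\xi$. □

PROOF OF COROLLARY 3. A polynomial that tends to $+\infty$ grows at least like a positive power of $|x|$. Both partition functions are therefore finite and analytic for $\beta>0$. By hypothesis, their logarithms differ by an affine function of $\beta$. After adding a constant to $g$, they are proportional. By uniqueness of the Laplace transform, so are the densities of states.

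By (U2), $h$ has a unique global minimum, so its sublevel sets just above the minimum are wells. Choose an interval $I$ in this range that contains none of the finitely many critical values of $g$. Now apply Theorem 1 to $h^{-1}(I)$ and $g^{-1}(I)$. □

**6. Statistical estimation from a trapped sampler.** Suppose that a sampler runs at temperature $T_0$ and never leaves one well. We record only the energies of its draws that fall in a fixed interval $[u_1,u_2]$, with $u_1<u_2$.

Let $\mathcal W$ be the set of pairs $(g,\eta)$ such that $g\in\mathcal P$ is real, $g(\eta)<u_1$, and $\eta$ is the bottom of a well of $g$ whose top exceeds $u_2$. Let $F_{g,\eta}$ be the distribution function on $[u_1,u_2]$ with density proportional to $e^{-u/T_0}$ times the density of states of this well. It is invariant under affine changes of coordinates. The set $\mathcal W$ is locally parametrized by $g$, and by Section 5.1, $F_{g,\eta}$ depends smoothly on $g$ in the supremum norm.

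Fix a compact set $\mathcal K\subset\mathcal W$ and any norm on $\mathcal P$. Given an estimate $\hat F$ of the energy distribution, let $(\hat h,\hat\xi)$ minimize $\|\hat F-F_{g,\eta}\|_\infty$ over $\mathcal K$.

THEOREM 11. *Let $(h,\xi)\in\mathcal K$, with $h$ ultra-Morse. There are positive constants $\varepsilon_0$ and $C$, depending on $(h,\xi)$, $\mathcal K$ and the choices above, such that the following holds whenever $\varepsilon=\|\hat F-F_{h,\xi}\|_\infty\le\varepsilon_0$. For some invertible real affine map $A$,*
$$\|\hat h\circ A-h\|\le C\varepsilon .$$
*Moreover, $\hat h\circ A$ and $h$ have the same number of real critical points of each index, and corresponding positions and energies differ by at most $C\varepsilon$.*

PROOF. We first work near $(h,\xi)$. Differentiating $\int\phi(h+sf)\,dx$ over the well at $s=0$ shows that the derivative of the density of states in the direction $f$ is $-\omega_f'$. If the derivative of $F$ in this direction vanishes, then $\omega_f'=\kappa\Omega$ on $(u_1,u_2)$ for some constant $\kappa$. Thus $\omega(f-\kappa T)=0$, and Lemma 9 gives $f=\kappa T$ in $B$.

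Write $f=r+v\cdot\nabla h$ as in (7). Its class in $B$ is $r+T\operatorname{div}v$, so $r=0$. Hence $f$ belongs to the tangent space $\{v\cdot\nabla h:v\text{ affine}\}$ of the affine orbit of $h$.

Let $\mathcal S$ be a complement of this tangent space among the real polynomials in $\mathcal P$. The derivative of $F$ is injective on $\mathcal S$. Suppressing the bottom of the well from the notation, we therefore have
$$\|s\|\le C\,\|F_{h+s}-F_h\|_\infty\qquad\text{for small }s\in\mathcal S .$$
The map $(A,s)\mapsto(h+s)\circ A$ is a submersion at $(\mathrm{id},0)$. So every $(g,\eta)$ near $(h,\xi)$ satisfies
$$\|g\circ A-h\|\le C\,\|F_{g,\eta}-F_{h,\xi}\|_\infty\quad\text{for some invertible real affine }A.\tag{10}$$

We claim that (10) holds, with a larger $C$, for all $(g,\eta)\in\mathcal K$ such that $F_{g,\eta}$ is close enough to $F_{h,\xi}$. Otherwise there is a sequence $(g^{(k)},\eta^{(k)})$ in $\mathcal K$ whose distribution functions tend to $F_{h,\xi}$ and whose $k$th term violates (10) with $C=k$. Pass to a subsequence converging to some $(g,\eta)$. Then $F_{g,\eta}=F_{h,\xi}$, so $g=h\circ A_0$ by Theorem 1. In particular $g$ is ultra-Morse, and the local bound holds with $(g,\eta)$ in place of $(h,\xi)$. Composing with $A_0^{-1}$ contradicts the choice of the sequence.

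Since $\|F_{\hat h,\hat\xi}-F_{h,\xi}\|_\infty\le2\varepsilon$, the first assertion follows. For the second, a polynomial near $h$ has exactly $\mu$ complex critical points, and these depend smoothly on its coefficients. Under a small real perturbation, the real ones stay real and keep their index, while the others stay nonreal. □

REMARK 12. If $\hat F$ is the empirical distribution of $N$ independent energies with law $F_{h,\xi}$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\varepsilon=O_P(N^{-1/2})$. The number of modes is then misestimated with probability at most $2\exp(-2N\varepsilon_0^2)$. Since Theorem 11 is deterministic, it applies equally to any Markov chain or adaptive sampler, at whatever rate its energy distribution converges to $F_{h,\xi}$.

**7. Discussion.** We have shown that an ultra-Morse polynomial landscape is determined up to affine maps, among polynomials of the same or lower degree, by the density of states of any one of its wells. The change points observed in [16] are thus only a small part of the information that a density of states can carry. For these energies, the analytic stretch before the first change point already determines every mode and every barrier. A sampler that fails to mix still produces an energy distribution that identifies the modes it has missed.

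The results concern identifiability and rates for a fixed landscape. We have not given an efficient algorithm. We have no quantitative bounds on the constants in Theorem 11, and we expect them to deteriorate quickly with the dimension. The number $\mu^3$ in Theorem 2 is probably far from optimal.

Three questions remain open. We do not know whether an intermediate energy ring of an ultra-Morse polynomial can have a polynomial density of states, which is the case excluded in Theorem 1. Energies with symmetries, such as label switching, violate (U2), and the example in Section 2.3 shows that they need a different statement. Finally, normal mixtures and other nonpolynomial targets lie outside our method. It would be valuable to know which of them are determined by their density of states.
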